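# Weighted Parameter Averaging of SVMs Attains the Centralized Rate on Gaussian Classes for Every Number of Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter averaging (PA) trains an SVM on each of $M$ partitions of $N$ datapoints and returns the mean solution. Weighted parameter averaging (WPA), due to Das and Bhattacharya, returns the linear combination of the local solutions with the lowest regularized hinge loss. We analyze this algorithm, without an intercept, on two Gaussian classes $\mathcal N(\pm\mu,\Sigma)$. We assume that $\operatorname{tr}\Sigma\le1$, that $\|\Sigma^{-1}\mu\|$ is bounded, and that the class separation is bounded below. If the regularization parameter satisfies $\lambda\ge d_\lambda/N$, where $d_\lambda$ is the effective dimension, we prove that the expected excess test error of WPA is $O(\lambda)$ **for every $M$**. There is no logarithmic factor, and the constant does not depend on the dimension or the spectrum. This gives the rate $N^{-1/2}$ in general, and $N^{-a/(a+1)}$ when the eigenvalues are $O(j^{-a})$ with $a>1$. Both rates are minimax optimal for linear classifiers trained on the pooled data. In the same model, for small $\lambda$ and partitions above a constant size, the excess error of PA can be $\Omega(M/N)$.

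## 1 Introduction

When a training set is spread over $M$ machines with $L$ points each, the cheapest way to learn a linear classifier is to train on every machine separately and average the results [2, 3]. Averaging reduces the variance of the local solutions but keeps their bias, which grows as the partitions shrink. Das and Bhattacharya [1] proposed to learn the $M$ weights instead. In their experiments PA deteriorated as $M$ grew, while WPA ended close to the centralized SVM. Their analysis concerns stability, which does not control bias, so it does not explain this observation.

Existing guarantees for averaging restrict $M$. For smooth, well-conditioned problems, PA attains the centralized rate when $M=O(\sqrt N)$ [4]. Under weak regularization it can be no better than one machine [5]. For the squared loss, divide-and-conquer kernel ridge regression is optimal up to a number of machines that depends on the spectrum [6]. Non-uniform weights have been analyzed for ridge regression [7], and deterministic weights for smooth estimators in fixed dimension [8]. For the hinge loss, Lian and Fan [9] average debiased sparse SVMs under a bound on $M$, and Wang et al. [10] lift such bounds through repeated rounds of refitting in the feature space.

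WPA can also be viewed as risk minimization on a random subspace. The guarantees for Nyström subspaces [11, 12] require at least as many random vectors as the effective dimension $d_\lambda$. They do not apply here, because $M$ may be far below $d_\lambda$ and each vector is the solution of a non-smooth optimization problem.

In this paper we show that, for two Gaussian classes with bounded trace, a bounded Bayes vector and separation bounded below, WPA needs no restriction on $M$. Theorem 2.10 states that
$$\mathbb E\,[\text{test error of WPA}]-\text{Bayes error}\ \le\ C\lambda\qquad\text{whenever }d_\lambda\le\lambda N .$$
The algorithm is that of [1] without an intercept: the same hinge loss and the same $\lambda$ are used in both stages, with no debiasing. The theorem covers partitions so small that the local data are linearly separable, as well as the transition to that regime. To our knowledge, it is the first guarantee at the centralized rate, for all $M$, for a combination of ordinary local SVMs. Section 3 shows that the resulting rates are minimax optimal and that PA does not attain them.

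The proof does not expand the local SVM around a limit. It determines on which side of a fixed hyperplane the solution lies from the sign of one conditionally Gaussian variable. This combines the classical sign argument for convex M-estimators [13] with leaving out one predictor [14]. Together with a symmetry under sign changes, it shows that the local solutions have a substantial component along every direction that the weights must correct. We then pass to the span by sampling, as in the analysis of random features [15], or by Mendelson's small-ball method [16].

## 2 Weighted Parameter Averaging on Gaussian Classes

This section sets up the model, reduces the problem to a statement about the span of the local solutions, and studies a single local solution. The main theorem is proved in Section 2.4.

### 2.1 Background

The $N=ML$ datapoints are independent. The label $y$ is uniform on $\{-1,+1\}$, and $x\mid y\sim\mathcal N(y\mu,\Sigma)$ in $\mathbb R^d$ with $\Sigma\succ0$. The SVM depends on the data only through $z=yx\sim\mathcal N(\mu,\Sigma)$. Write
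$$\|w\|_\Sigma^2=w^T\Sigma w,\qquad\theta=\Sigma^{-1}\mu,\qquad\rho=\|\theta\|_\Sigma .$$
The Bayes classifier is $\operatorname{sign}\langle\theta,x\rangle$. Its error is $\Phi(-\rho)$, where $\Phi$ is the standard normal distribution function. For $B\ge1$, let $\mathcal P_B$ be the set of these distributions, in any dimension, with
$$\operatorname{tr}\Sigma\le1,\qquad\|\theta\|\le B,\qquad\rho\ge1/B. \tag{1}$$
These conditions imply $\|\mu\|\le\rho\le B$. We assume (1) throughout. The letters $c,C$ denote positive constants that depend only on $B$ and may change from line to line.

The excess test error of $w\ne0$ is $\mathcal E(w)=\Phi(-\langle\mu,w\rangle/\|w\|_\Sigma)-\Phi(-\rho)$. The zero vector guesses at random. Since $\Phi'$ is bounded above and below on $[-B,B]$,
$$c\,\Big\|\frac w{\|w\|_\Sigma}-\frac\theta\rho\Big\|_\Sigma^2\le\mathcal E(w)\le C\,\Big\|\frac w{\|w\|_\Sigma}-\frac\theta\rho\Big\|_\Sigma^2. \tag{2}$$

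We work in an eigenbasis of $\Sigma$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_d$. For a set $S$ of coordinates, $g_S$ is $g$ with the other coordinates set to zero. Put
$$H=\Sigma+\lambda \mathrm{Id},\qquad d_\lambda=\operatorname{tr}(\Sigma H^{-1})\le1/\lambda .$$
Since $\sigma_1\ge B^{-4}$, we have $d_\lambda\ge c$ for $\lambda\le1$. We use Gaussian concentration, symmetrization, contraction and the standard bounds on Gaussian singular values as in [19].

### 2.2 Weighted parameter averaging (WPA)

The SVM objective on $N'$ points is
$$\lambda\|w\|^2+\frac1{N'}\sum_{i=1}^{N'}(1-\langle w,z_i\rangle)_+ . \tag{3}$$
Let $\hat w_m$ minimize (3) on partition $m$. PA returns $w_{PA}=\frac1M\sum_m\hat w_m$. WPA returns the minimizer $w_{WPA}$ of (3), on all $N$ points, over
$$\hat U=\operatorname{span}(\hat w_1,\dots,\hat w_M).$$
The following lemma allows the same data to be used in both stages. Here $\operatorname{dist}_H$ is distance in the norm $\|\cdot\|_H$.

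**Lemma 2.1.** *There is a vector $w_0=a_0\theta$, with $c\le a_0\le C$, for which the following holds. Let $\lambda\le1$, let $U$ be a subspace that may depend on the sample, and let $w_U$ minimize (3) over $U$. Then*
$$\mathbb E\,\mathcal E(w_U)\le C\,\mathbb E\min\{1,\|w_U-w_0\|_H^2\}\le C\Big(\lambda+\frac{d_\lambda}{N'}+\mathbb E\operatorname{dist}_H(\theta,U)^2\Big).$$

The proof is in Appendix A. Taking $U=\mathbb R^d$ gives the centralized bound $C(\lambda+d_\lambda/N)$. It remains to show that $\hat U$ passes within $O(\sqrt\lambda)$ of $\theta$.

### 2.3 Distribution of a local SVM

Fix one partition. Let $Z\in\mathbb R^{L\times d}$ have rows $z_i$, and put $\gamma=2\lambda L$. The local solution $\hat w$ minimizes
$$\Psi(w)=\frac\gamma2\|w\|^2+\sum_{i=1}^L(1-\langle w,z_i\rangle)_+ .$$
Let $u=Z\hat w$. There is a dual vector $\alpha\in[0,1]^L$ with
$$\gamma\hat w=Z^T\alpha,\qquad\alpha_i=1\text{ if }u_i<1,\qquad\alpha_i=0\text{ if }u_i>1. \tag{4}$$
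We take the one of least norm and put $A=\sum_i\alpha_i$. By (4),
$$A=\gamma\|\hat w\|^2+\sum_i(1-u_i)_+,\qquad\Psi(\hat w)\le A\le2\Psi(\hat w),\qquad A\le\sqrt L\|\alpha\|\le L. \tag{5}$$
Almost surely $\hat w\neq0$. Define
$$r=\langle\mu,\hat w\rangle,\qquad v=\frac{\hat w}{\|\hat w\|_\Sigma},\qquad\kappa=\frac{\gamma\|\hat w\|_\Sigma}A,\qquad\kappa_0=\lambda+\frac1L .$$
The random number $\kappa$ plays the role of the effective regularization of the local SVM.

In this subsection, $\kappa_0$ is assumed to be below a sufficiently small constant depending on $B$. An event holds *with high probability* (w.h.p.) if its probability is at least $1-Ce^{-cL}$.

For a fixed $n\ne0$, consider the hyperplane $V=\{w:\langle\Sigma n,w\rangle=0\}$. Minimizing $\Psi$ over $V$ is again a Gaussian SVM problem, whose data are the orthogonal projections $P_Vz_i$. Its covariance has trace at most $1$, and its Bayes vector is
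$$\theta_V=\theta-\frac{\langle n,\mu\rangle}{\|n\|_\Sigma^2}\,n,\qquad\|\theta_V\|_\Sigma^2=\rho^2-\frac{\langle n,\mu\rangle^2}{\|n\|_\Sigma^2}. \tag{6}$$
Denote its quantities by $w^\circ,\alpha^\circ,A^\circ,\kappa^\circ$.

**Lemma 2.2.** *There is a variable $\xi\sim\mathcal N(0,1)$, independent of the projected data, such that*
$$\nu=A^\circ\langle n,\mu\rangle-\gamma\langle n,w^\circ\rangle+\|\alpha^\circ\|\,\|n\|_\Sigma\,\xi$$
*satisfies*
$$\nu>0\ \Longrightarrow\ \langle\Sigma n,\hat w\rangle\ge0,\qquad\qquad\gamma\|\hat w-w^\circ\|\le|\nu|\,\frac{\|\Sigma n\|}{\|n\|_\Sigma^2}.$$

**Proof.** For $w\in V$, the variables $\langle n,z\rangle$ and $\langle w,z\rangle$ are uncorrelated. Hence $Zn$ is independent of the projected data, and $\nu=\langle\alpha^\circ,Zn\rangle-\gamma\langle n,w^\circ\rangle$ has the stated form.

The vector $\gamma w^\circ-Z^T\alpha^\circ$ is a subgradient of $\Psi$ at $w^\circ$ and is orthogonal to $V$. Its inner product with $n$ is $-\nu$, so it equals $-\nu\Sigma n/\|n\|_\Sigma^2$. Strong convexity gives
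$$\gamma\|\hat w-w^\circ\|^2\le\nu\,\langle\Sigma n,\hat w-w^\circ\rangle/\|n\|_\Sigma^2 .$$
Both claims follow, since $\langle\Sigma n,w^\circ\rangle=0$. ∎

The next three lemmas are proved in Appendices B and C.

**Lemma 2.3.** *Assume only $\operatorname{tr}\Sigma\le1$ and $\rho\le B$. Then w.h.p.*
$$\kappa\le C\kappa_0,\qquad\gamma\|\hat w\|\le C\sqrt{\kappa_0}\,A,\qquad\|\alpha\|\le CA/\sqrt L .$$
*There is also $\varepsilon=\varepsilon(B)>0$ such that, if $d_\lambda\le\varepsilon L$, then $\kappa\le C\lambda$ w.h.p.*

By (6), Lemma 2.3 applies to every restricted problem as well.

**Lemma 2.4.** *For each $j$ there is a random variable $Y_j$ with $\mathbb EY_j^2\le C(\sigma_j\theta_j^2+1/L)$ such that, w.h.p., $r\ge0$ and $\sqrt{\sigma_j}\,|\hat w_j|\le Y_jr$.*

**Lemma 2.5.** *For $\delta\in(0,1)$, we have $r\ge c\sqrt\delta\,(1+\|\hat w\|_\Sigma)$ with probability at least $1-\delta-Ce^{-cL}$.*

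We next use the fact that changing the sign of a column of $Z$ changes only the sign of the corresponding coordinate of $v$.

**Lemma 2.6.** *Let $S$ be a set of coordinates and let $g\in\mathbb R^d$.*

*(a) If the event $F$ is determined by $v_{S^c}$, then for $t>0$,*
$$\mathbb P\big(F,\ \langle g_S,v\rangle\ge-t\|g_S\|\big)\ge\tfrac12\mathbb P(F)-C/t .$$

*(b) Suppose that $L\|\theta_S\|_\Sigma^2\le q$ and that*
$$\mathbb P\Big(\langle g_{S^c},v\rangle^2+\sum_{j\in S}g_j^2v_j^2\ge a^2\Big)\ge p>0 .$$
*Then $\mathbb P(|\langle g,v\rangle|\ge a/2)$ is at least a positive constant depending only on $p$ and $q$.*

**Proof.** The columns $Z^j\sim\mathcal N(\mu_j\mathbf 1,\sigma_j\mathrm{Id})$ are independent. Let $\chi_j=\operatorname{sign}\langle\mathbf 1,Z^j\rangle$, and condition on $\mathcal U=(\chi_jZ^j)_j$. This determines every $\chi_jv_j$. The signs remain independent, with
$$\mathbb P(\chi_j=\pm1\mid\mathcal U)=\frac{e^{\pm h_j}}{2\cosh h_j},\qquad h_j=\theta_j|\langle\mathbf 1,Z^j\rangle| .$$
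With $q_j=L\sigma_j\theta_j^2$, we have $\mathbb Eh_j^2=q_j+q_j^2$.

(a) Since $r\le\rho\|\hat w\|_\Sigma$ and $\sigma_jv_j^2\le1$, Lemma 2.4 gives $\mathbb Ev_j^2\le C(\theta_j^2+1/(L\sigma_j))$. Also $\mathbb E\tanh^2h_j\le2\min\{1,q_j\}$. By Cauchy–Schwarz,
$$\mathbb E|v_j\tanh h_j|\le C|\theta_j| .$$
Given $\mathcal U$, couple each $\chi_j$, independently over $j$, with a uniform sign that differs from it with probability $|\tanh h_j|/2$. Let $v'$ be $v$ with these new signs. Then
$$\mathbb E|\langle g_S,v-v'\rangle|\le C\sum_{j\in S}|g_j\theta_j|\le C\|g_S\| .$$
Given $\mathcal U$ and the signs outside $S$, the variable $\langle g_S,v'\rangle$ is symmetric. Markov's inequality finishes the proof.

(b) With probability at least $p/2$, the event in the hypothesis holds together with $\sum_{j\in S}h_j^2\le q':=2(q+q^2)/p$. Fix such $\mathcal U$ and signs outside $S$. If the signs in $S$ were uniform, $X=\langle g,v\rangle$ would satisfy $\mathbb EX^2\ge a^2$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. By Paley–Zygmund, $|X|\ge a/2$ would have probability at least $3/16$. By Cauchy–Schwarz, its actual conditional probability is at least
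$$(3/16)^2\prod_{j\in S}\cosh^{-2}h_j\ge(3/16)^2e^{-q'}.\qquad∎$$

We now treat the large and the small eigenvalues separately.

**Lemma 2.7.** *There is $Q=Q(B)\ge1$ such that the following holds with $I=\{j:\sigma_j\ge Q\kappa_0\}$. Let $g$ satisfy $m:=\langle g,\theta_I\rangle\ge0$.*

*(a) $\mathbb P\big(\langle g_I,v\rangle\ge cm-C\sqrt{\kappa_0}\,\|g_I\|_{\Sigma^{-1}}\big)\ge c$.*

*(b) If $\lambda L\le1$, then $\mathbb P\big(\langle g_I,v\rangle\ge c\,(m+\|g_I\|_{\Sigma^{-1}}/\sqrt L)\big)\ge c$.*

**Proof.** First let $n$ be supported on $I$, with $\|n\|_\Sigma=1$ and $\langle n,\mu\rangle=\pm\sqrt{\kappa_0}$. Then $\|n\|\le(Q\kappa_0)^{-1/2}$, so by (6) the restricted problem belongs to $\mathcal P_{2B}$. Apply Lemma 2.6(a) to that problem, with all of its coordinates and the vector $-P_Vn$. With probability at least $1/3$, we get $\langle n,w^\circ\rangle\le C\|n\|\|w^\circ\|_\Sigma$. By Lemma 2.3, with probability at least $1/4$,
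$$\gamma\langle n,w^\circ\rangle\le C\kappa_0\|n\|A^\circ\le\sqrt{\kappa_0}\,A^\circ ,$$
where the last inequality fixes $Q$.

On this event, $\nu\ge\|\alpha^\circ\|\xi$ for the plus sign, and $\nu\ge\|\alpha^\circ\|(\xi-2\sqrt{L\kappa_0})$ for the minus sign. Lemma 2.2 gives
$$\mathbb P(\langle\Sigma n,v\rangle\ge0)\ge\Phi(-3)/4. \tag{7}$$
This holds always for the plus sign, and for the minus sign when $\lambda L\le1$.

We have $\|\theta_{I^c}\|_\Sigma\le B\sqrt{Q\kappa_0}$, which is small. Hence $\rho_I:=\|\theta_I\|_\Sigma\ge\rho/2$. Also, by Lemma 2.5, $c\le\langle\mu_I,v\rangle\le B$ outside an event of probability at most $\Phi(-3)/8$. Put
$$n_0=\Sigma^{-1}g_I-\frac m{\rho_I^2}\theta_I,\qquad t=\frac{\sqrt{\kappa_0}\,\|n_0\|_\Sigma}{\rho_I\sqrt{\rho_I^2-\kappa_0}},\qquad n=n_0\pm t\theta_I .$$
Then $\langle n_0,\mu\rangle=0$ and $\langle n,\mu\rangle=\pm\sqrt{\kappa_0}\|n\|_\Sigma$. So (7) applies, trivially if $n=0$, and its event reads
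$$\langle g_I,v\rangle\ge(m/\rho_I^2\mp t)\,\langle\mu_I,v\rangle .$$
Since $\|g_I\|_{\Sigma^{-1}}^2=\|n_0\|_\Sigma^2+m^2/\rho_I^2$, the upper sign gives (a) and the lower sign gives (b). ∎

**Lemma 2.8.** *Let $\lambda L\le1$ and $j\notin I$.*

*(a) $\mathbb P(|v_j|\ge c\sqrt{L\sigma_j})\ge c$.*

*(b) Let $K,\delta>0$, and let $L$ be large in terms of $B,K,\delta$. If $\sigma_j\ge\lambda$ and*
$$\mathbb P\big(\kappa\le K\sqrt{\lambda/L}\big)\ge\delta, \tag{8}$$
*then $\mathbb P(|v_j|\ge c')\ge c'$, where $c'=c'(B,K,\delta)>0$.*

**Proof.** Let $0<t\le t_0:=1/(32B)$ and $\omega=\sqrt{\sigma_j/L}$. Since $\sigma_j\le2Q/L$, we have $\sigma_j\le C\omega$. Use Lemma 2.2 with $n=e_j-t\sigma_j\theta$. Then $V=\{w:w_j=t\langle\mu,w\rangle\}$, and
$$\tfrac12\sqrt{\sigma_j}\le\|n\|_\Sigma\le2\sqrt{\sigma_j},\qquad\|\Sigma n\|\le2\sigma_j,\qquad|\langle n,\mu\rangle|\le C\sigma_j .$$
Moreover, $\langle n,w^\circ\rangle=t\langle\mu,w^\circ\rangle-t\sigma_j\langle\theta,w^\circ\rangle$. On the event $F$ of Lemma 2.3 for the restricted problem, we therefore have
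$$\big|\nu-\|\alpha^\circ\|\|n\|_\Sigma\,\xi\big|\le A^\circ(C\omega+tB\kappa^\circ),\qquad\tfrac12A^\circ\omega\le\|\alpha^\circ\|\|n\|_\Sigma\le CA^\circ\omega. \tag{9}$$
Thus, given projected data in $F$, the inequality $v_j\ge t\langle\mu,v\rangle$ has probability at least
$$\Phi(-C-2tB\kappa^\circ/\omega). \tag{10}$$

(a) Take $t=t_0\sqrt{L\sigma_j/(2Q)}$. Since $\kappa^\circ\le C/L$ on $F$, (10) is at least a constant. Lemma 2.5, with a smaller failure probability, bounds $\langle\mu,v\rangle$ from below.

(b) Take $t=t_0$, and choose $\xi_0$ with $\mathbb P(|\xi|>\xi_0)\le\delta/4$. On $F\cap\{|\xi|\le\xi_0\}$, Lemma 2.2 and (9) give
$$\|\hat w-w^\circ\|_\Sigma\le\frac{8|\nu|}\gamma\le\|w^\circ\|_\Sigma\Big(\frac{C(1+\xi_0)\,\omega}{\kappa^\circ}+\frac14\Big).$$
Let $K'=4\max\{K,C(1+\xi_0)\}$. If in addition $\kappa^\circ>K'\omega$, then $\|\hat w\|_\Sigma\ge\|w^\circ\|_\Sigma/2$. By (5), $A\le2\Psi(\hat w)\le2\Psi(w^\circ)\le2A^\circ$. Hence
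$$\kappa\ge\kappa^\circ/4>K\sqrt{\lambda/L}.$$
It follows from (8) that $\mathbb P(F,\ \kappa^\circ\le K'\omega)\ge\delta/2$. On this event (10) is bounded below, and we conclude as in (a). ∎

### 2.4 Bound on the test error of WPA

By duality,
$$\operatorname{dist}_H(\theta,\hat U)=\sup\{\langle g,\theta\rangle:\ g\perp\hat U,\ \|g\|_{H^{-1}}\le1\}. \tag{11}$$
So the directions that matter lie in the cone
$$\mathcal G_R=\{g\ne0:\ \langle g,\theta\rangle\ge R\sqrt\lambda\,\|g\|_{H^{-1}}\}.$$
Lemma 2.9 gives two ways to turn a lower bound on $|\langle g,\hat w\rangle|$ over this cone into a bound on the distance. Theorem 2.10 shows that one of them always applies.

**Lemma 2.9.** *Let $\lambda\le1$, $R\ge1$ and $p\in(0,1)$.*

*(a) Let $\kappa_0$ be small in terms of $B$ and $p$. If $\mathbb P(|\langle g,v\rangle|\ge p\langle g,\theta\rangle)\ge p$ for all $g\in\mathcal G_R$, then*
$$\mathbb E\operatorname{dist}_H(\theta,\hat U)^2\le C(B,p,R)\,(\lambda+d_\lambda/N).$$

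*(b) Let $X$ be a scalar multiple of $\hat w$ determined by the local data. Let $\|\cdot\|_*$ be a Hilbert norm with dual norm $\|\cdot\|^*$. Suppose that $\mathbb P(|\langle g,X\rangle|\ge p\|g\|_*)\ge p$ for all $g\in\mathcal G_R$, and that $\mathbb E(\|X\|^*)^2\le p^4M/64$. Then*
$$\mathbb E\operatorname{dist}_H(\theta,\hat U)^2\le R^2\lambda+Ce^{-p^2M/2}.$$

**Proof.** (a) Here constants may also depend on $p$ and $R$. Let $b=\lambda+d_\lambda/L$. Lemma 2.1, applied to one partition with $U=\mathbb R^d$, gives $\mathbb E\min\{1,\|\hat w-w_0\|_H^2\}\le Cb$. So the $H$-projection $\tilde\theta$ of $\theta$ on the line through $\hat w_1$ satisfies $\mathbb E\|\theta-\tilde\theta\|_H^2\le Cb$. This settles $M=1$.

Write $v=a\theta+e$, with $e$ orthogonal to $\theta$ in the $H$ inner product. By (5), $\lambda\|\hat w\|^2\le1$. Whenever $\|\hat w\|_\Sigma\ge c$, we therefore have
$$\|v\|_H\le C,\qquad\|e\|_H\le C\min\{1,\|\hat w-w_0\|_H\}.$$
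By Lemma 2.5 and Markov's inequality, there is an event $F$ of probability at least $1-p/2$ on which $|a|\le C$ and $\|e\|_H^2\le Cb$.

Let $\Gamma=\mathbb E[vv^T\mathbf 1_F]$. For every $g$,
$$\langle g,\theta\rangle^2\le C\,g^T(\Gamma+\lambda H^{-1})g .$$
This follows from the hypothesis if $g$ or $-g$ lies in $\mathcal G_R$, and from the definition of $\mathcal G_R$ otherwise. Put $g_0=(\Gamma+\lambda H^{-1})^{-1}\theta$ and $\beta=\langle g_0,v\rangle\mathbf 1_F$. Then
$$\theta=\mathbb E[\beta v]+\lambda H^{-1}g_0,\qquad\mathbb E\beta^2+\lambda\|g_0\|_{H^{-1}}^2=\langle g_0,\theta\rangle\le C .$$
In particular, $\|\theta-\mathbb E[\beta v]\|_H^2\le C\lambda$. Averaging over partitions $2,\dots,M$ gives
$$\frac1{M-1}\sum_{m=2}^M\beta_mv^{(m)}=\mathbb E[\beta v]+\zeta\theta+e',\qquad\mathbb E\zeta^2\le\frac CM,\quad\mathbb E\|e'\|_H^2\le\frac{Cb}M .$$
Subtract $\zeta\tilde\theta$, which keeps the vector in $\hat U$. Since $\zeta$ and $\tilde\theta$ are independent, the expected squared $H$-distance of the result from $\theta$ is at most $C(\lambda+b/M)$.

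(b) Let $\psi(t)=\min\{|t|/p,1\}$. For $g\in\mathcal G_R$ with $\|g\|_*=1$, we have $\mathbb E\psi(\langle g,X\rangle)\ge p$. By symmetrization and contraction, the supremum over these $g$ of
$$\mathbb E\psi(\langle g,X\rangle)-\frac1M\sum_m\psi(\langle g,X_m\rangle)$$
has mean at most $\frac2p\sqrt{\mathbb E(\|X\|^*)^2/M}\le p/4$. By bounded differences, it is at most $3p/4$ outside an event of probability $e^{-p^2M/2}$. In that case no $g\in\mathcal G_R$ is orthogonal to $\hat U$, and (11) applies. On the remaining event, use $\|\theta\|_H\le C$. ∎

**Theorem 2.10.** *For every $B\ge1$ there is a constant $C$ with the following property. For every distribution in $\mathcal P_B$, all integers $M,L\ge1$ with $N=ML$, and every $\lambda>0$ with $d_\lambda\le\lambda N$,*
$$\mathbb E\,\mathcal E(w_{WPA})\le C\lambda .$$

**Proof.** Since $\mathcal E\le1$, we may assume $\lambda\le\lambda_0$ for a small constant $\lambda_0$. By Lemma 2.1, it suffices to prove $\mathbb E\operatorname{dist}_H(\theta,\hat U)^2\le C\lambda$. Cases 1–3 assume $L\ge L_0$. The constant $L_0$ is chosen after the constants in those cases, and $\lambda_0$ is chosen last.

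Split the coordinates outside $I$ into
$$J=\{j\notin I:\sigma_j\ge\lambda\},\qquad T=\{j:\sigma_j<\lambda\}.$$
For $g\in\mathcal G_{4B}$, we have $\|g_T\|\le\sqrt{2\lambda}\|g\|_{H^{-1}}\le\langle g,\theta\rangle/(2B)$. Hence
$$\|g_T\|\le\langle g,\theta\rangle\le2|\langle g,\theta_I\rangle|+2B\|g_J\|. \tag{12}$$
We also use the following fact. If $\mathbb P(|v_j|\ge a_j)\ge p'$ for all $j\in S$, then
$$\mathbb P\Big(\sum_{j\in S}g_j^2v_j^2\ge\frac{p'}2\sum_{j\in S}g_j^2a_j^2\Big)\ge\frac{p'}2. \tag{13}$$
Indeed, the weighted average of the corresponding indicators lies in $[0,1]$ and has mean at least $p'$.

*A preliminary bound when $\lambda L\le1$.* Put
$$\Lambda(g)=|\langle g,\theta_I\rangle|+\frac{\|g_I\|_{\Sigma^{-1}}}{\sqrt L}+\sqrt L\,\|g_{I^c}\|_\Sigma,\qquad\|g\|_*^2=\sum_j\frac{(\sigma_j+\lambda)\,g_j^2}{L(\sigma_j+1/L)^2}.$$
Apply Lemma 2.6(b) with $S=I^c$ and $q=2QB^2$. If the first two terms make up at least half of $\Lambda(g)$, its hypothesis follows from Lemma 2.7(b) for $g$ or $-g$. Otherwise it follows from Lemma 2.8(a) and (13). Thus
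$$\mathbb P\big(|\langle g,v\rangle|\ge c\Lambda(g)\big)\ge c .$$
On $\mathcal G_{4B}$, (12) gives $\sqrt{\lambda L}\,\|g_T\|\le C\Lambda(g)$, and so $\|g\|_*\le C\Lambda(g)$. There is therefore $p=p(B)>0$ with
$$\mathbb P\big(|\langle g,v\rangle|\ge p\|g\|_*\big)\ge2p\qquad(g\in\mathcal G_{4B}). \tag{14}$$
Set $\delta=p/2$. A large constant $K$ and a small constant $c_1\le1$ are chosen in Case 1.

*Case 1: $\lambda L<c_1$, and (8) fails.* For large $K$, the last claim of Lemma 2.3 forces $d_\lambda>\varepsilon L$, because $\lambda\le\sqrt{\lambda/L}$. Since $d_\lambda\le\lambda LM$, we obtain
$$M\ge\varepsilon/\lambda,\qquad L\le c_1M/\varepsilon .$$
Also, w.h.p., $\|ZH^{-1/2}\|\le\sqrt{d_\lambda}+(2+\rho)\sqrt L\le C\sqrt{d_\lambda}$.

Let $F$ be the event that this bound holds, that the conclusions of Lemma 2.3 hold, and that $\kappa>K\sqrt{\lambda/L}$. Then $\mathbb P(F)\ge1-p$. Since $v=Z^T\alpha/(\kappa A)$, on $F$ we have $\|v\|_{H^{-1}}^2\le Cd_\lambda/(L\kappa^2)$. Hence
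$$(\|v\|^*)^2\le2L\|v\|_\Sigma^2+\frac2L\|v\|_{H^{-1}}^2\le2L+\frac{Cd_\lambda}{K^2\lambda L}\le\Big(\frac{2c_1}\varepsilon+\frac C{K^2}\Big)M .$$
Choose $K$ and $c_1$ so that the bracket is at most $p^4/64$. By (14), Lemma 2.9(b) applies to $X=v\mathbf 1_F$. Its exponential term is at most $C/M\le C\lambda$.

*Case 2: $\lambda L<c_1$, and (8) holds.* Let $g\in\mathcal G_{4B}$. By (12), one of $|\langle g,\theta_I\rangle|$ and $\|g_J\|$ is at least $c\langle g,\theta\rangle$. In the first case use Lemma 2.7(b). In the second use Lemma 2.8(b) and (13). Either way, Lemma 2.6(b) with $S=I^c$ gives
$$\mathbb P\big(|\langle g,v\rangle|\ge c\langle g,\theta\rangle\big)\ge c ,$$
and Lemma 2.9(a) applies.

*Case 3: $\lambda L\ge c_1$.* Now $\kappa_0\le C\lambda$, so for every $g$,
$$\|g_{I^c}\|+\sqrt{\kappa_0}\,\|g_I\|_{\Sigma^{-1}}\le C\sqrt\lambda\,\|g\|_{H^{-1}} .$$
For a large constant $R$ and $g\in\mathcal G_R$, this implies $\langle g,\theta_I\rangle\ge\langle g,\theta\rangle/2$. Apply Lemma 2.6(a) with $S=I^c$, the event of Lemma 2.7(a), and a large constant $t$. We get
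$$\mathbb P\big(\langle g,v\rangle\ge c\langle g,\theta\rangle-C\sqrt\lambda\,\|g\|_{H^{-1}}\big)\ge c ,$$
with constants that do not depend on $R$. For $R$ large enough, Lemma 2.9(a) applies.

*Case 4: $L<L_0$.* Take $X=\gamma\hat w/A$, which by (4) is a convex combination of the $z_i$. Given $g$, choose its sign so that $\langle g,\mu\rangle\ge0$. With probability at least $\Phi(-1)^{L_0}$, every $\langle g,z_i\rangle$ is at least $\|g\|_\Sigma$, and then so is $\langle g,X\rangle$.

On $\mathcal G_{4B}$, (12) gives $\sqrt\lambda\|g_T\|\le C\|g\|_\Sigma$, so $\|g\|_H\le C\|g\|_\Sigma$. Finally,
$$\mathbb E\|X\|_{H^{-1}}^2\le L(d_\lambda+\rho^2)\le C\lambda M,\qquad M\ge\frac{d_\lambda}{\lambda L_0}\ge\frac c\lambda .$$
For small $\lambda_0$, Lemma 2.9(b) applies with the norm $\|\cdot\|_H$ and gives the bound $C\lambda$. ∎

Since $d_\lambda\le1/\lambda$, the choice $\lambda=N^{-1/2}$ is always allowed. If $\sigma_j=O(j^{-a})$ with $a>1$, then $d_\lambda=O(\lambda^{-1/a})$, and a suitable $\lambda$ of order $N^{-a/(a+1)}$ is allowed. The choice $\lambda=d/N$ is also always allowed. None of these choices depends on $M$.

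## 3 Comparison of Accuracies

We now compare Theorem 2.10 with what is possible on the pooled data and with what PA achieves. In this section $B=2$, so all constants are absolute.

### 3.1 Learners with access to all the data

The following is a standard hypercube argument.

**Lemma 3.1.** *Let $\operatorname{tr}\Sigma\le1$, $\sigma_1\ge1/4$, and $\sigma_k\ge k/N$ for some $k\ge2$. For every learner that outputs a vector $w$ from $N$ points, some distribution in $\mathcal P_2$ with covariance $\Sigma$ has $\mathbb E\,\mathcal E(w)\ge ck/N$.*

**Proof.** Take $\theta_1=1$, and $\theta_j=\pm(N\sigma_j)^{-1/2}$ for $2\le j\le k$, with independent uniform signs. Set the other coordinates to zero. Then $\|\theta\|^2\le2$ and $\rho\ge1/2$. The standardized sample mean of coordinate $j$ of $z$ is $\mathcal N(\pm1,1)$, and it is sufficient for the $j$-th sign. So $w_j\theta_j\le0$ with probability at least $\Phi(-1)$. Each such coordinate contributes at least $1/(N\rho^2)$ to the squared norm in (2). If $w=0$, then $\mathcal E(w)\ge c\ge ck/N$. ∎

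Take $\sigma_1=1/4$. Choosing $\sigma_2=\dots=\sigma_k=1/(2k)$ with $k=\lfloor\sqrt{N/2}\rfloor$ gives the lower bound $cN^{-1/2}$ for $N\ge8$. Choosing the remaining $\sigma_j$ to be a small multiple of $j^{-a}$ gives order $N^{-a/(a+1)}$. Both match the rates of WPA.

### 3.2 Parameter averaging

**Theorem 3.2.** *There are constants $c,L_0,\lambda_0>0$ with the following property. For each $L\ge L_0$, some distribution in $\mathcal P_2$ satisfies*
$$\mathbb E\,\mathcal E(w_{PA})\ge c/L=cM/N$$
*for every $M\ge1$ and every $\lambda\le\lambda_0$.*

**Proof.** Take $\theta=e_1+e_2$, $\sigma_1=1/4$ and $\sigma_2=s/L$, where $s$ is a small constant. Add $D$ coordinates of variance $1/(2D)$, and let $\ell$ be the least eigenvalue of the $L\times L$ Gram matrix of these coordinates. As $D\to\infty$, we have $\ell\to1/2$, and $\mathbb E\ell^{-2}$ stays bounded by the inverse Wishart moment formula. Choose $D$ so that $\mathbb E\ell^{-1}\le3$.

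By (4) and (5),
$$\ell\|\alpha\|^2\le\gamma^2\|\hat w\|^2\le\gamma\sqrt L\|\alpha\| .$$
Thus $\|\alpha\|\le\gamma\sqrt L/\ell$ and $\|\hat w\|^2\le L/\ell$. The same holds for the problem restricted to $w_2=0$. Lemma 2.2 with $n=e_2$ gives $|\hat w_2|\le|\nu|/\gamma$. The conditional second moment of $\nu$ is at most $2\sigma_2\|\alpha^\circ\|^2$. Hence
$$\mathbb E|\hat w_2|\le3\sqrt{2s}.$$

By Lemma 2.5, $\mathbb P(r\ge c_2)\ge1/2$ for a constant $c_2$ that does not depend on $s$. So with probability at least $1/3$, at least a quarter of the partitions have $r\ge c_2$. By Lemma 2.4 and $\mathbb Er^2\le3L$, the negative part of $r$ has mean at most $C\sqrt Le^{-cL}$. For large $L_0$, Markov's inequality now shows that with probability at least $1/6$,
$$\langle\mu,w_{PA}\rangle\ge c_2/8,\qquad|(w_{PA})_2|\le C\sqrt s .$$
For small $s$, the second coordinate of $w_{PA}/\|w_{PA}\|_\Sigma$ is then at most $1/(2\rho)$, while that of $\theta/\rho$ is $1/\rho$. By (2), $\mathcal E(w_{PA})\ge c\sigma_2$. ∎

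At $\lambda=N^{-1/2}$, PA therefore loses the centralized rate on $\mathcal P_2$ when $\sqrt N\ll M\le N/L_0$. For fixed $L\ge L_0$, its excess error need not tend to zero as machines are added. On the same distributions, WPA has excess error $O(N^{-1/2})$.

## 4 Conclusion

For Gaussian classes satisfying (1), and for any $\lambda\ge d_\lambda/N$, learning one weight per partition recovers the centralized guarantee however many partitions are used. Uniform weights do not. In this model, that explains the contrast between PA and WPA reported in [1].

The result concerns the exact minimizer over the weights and does not bound the number of ADMM iterations needed to compute it. Its constant grows very rapidly with $B$ and has not been optimized. The proof uses Gaussianity and a separating hyperplane through the origin, and we make no claim for general distributions.

## References

[1] A. Das and S. Bhattacharya. Distributed weighted parameter averaging for SVM training on big data. arXiv:1509.09030, 2015.

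[2] G. Mann, R. McDonald, M. Mohri, N. Silberman and D. Walker. Efficient large-scale distributed training of conditional maximum entropy models. *NIPS*, 2009.

[3] M. Zinkevich, M. Weimer, A. Smola and L. Li. Parallelized stochastic gradient descent. *NIPS*, 2010.

[4] Y. Zhang, J. Duchi and M. Wainwright. Communication-efficient algorithms for statistical optimization. *JMLR* 14, 2013.

[5] O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

[6] Y. Zhang, J. Duchi and M. Wainwright. Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. *JMLR* 16, 2015.

[7] E. Dobriban and Y. Sheng. WONDER: weighted one-shot distributed ridge regression in high dimensions. *JMLR* 21, 2020.

[8] P. Tepavčević, D. Jakovetić and M. Savić. One-shot distributed learning via weighted averaging with server-side information. arXiv:2611.04700, 2026.

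[9] H. Lian and Z. Fan. Divide-and-conquer for debiased $\ell_1$-norm support vector machine in ultra-high dimensions. *JMLR* 18, 2018.

[10] X. Wang, Z. Yang, X. Chen and W. Liu. Distributed inference for linear support vector machine. *JMLR* 20, 2019.

[11] A. Rudi, R. Camoriano and L. Rosasco. Less is more: Nyström computational regularization. *NIPS*, 2015.

[12] A. Della Vecchia, J. Mourtada, E. De Vito and L. Rosasco. Regularized ERM on random subspaces. *AISTATS*, 2021.

[13] P. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 1964.

[14] N. El Karoui, D. Bean, P. Bickel, C. Lim and B. Yu. On robust regression with high-dimensional predictors. *PNAS* 110, 2013.

[15] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18, 2017.

[16] S. Mendelson. Learning without concentration. *J. ACM* 62, 2015.

[17] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR* 4, 2003.

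[18] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A

**Proof of Lemma 2.1.** Write $w=p\theta/\rho+w_\perp$ with $\langle\mu,w_\perp\rangle=0$, and let $q=\|w_\perp\|_\Sigma$. The expected hinge loss of $w$ is
$$f(p,q)=\mathbb E\big(1-\langle(p,q),\zeta\rangle\big)_+,\qquad\zeta\sim\mathcal N((\rho,0),\mathrm{Id}).$$
On $\mathbb R^2$, the function $f$ is convex, Lipschitz, coercive and even in $q$. Its gradient at the origin is $(-\rho,0)$.

Away from the origin, $f$ is smooth, and its Hessian is a positive multiple of $\mathbb E[\zeta\zeta^T\mid\langle(p,q),\zeta\rangle=1]$. This matrix is positive definite, because the conditioning line misses the origin. So $f$ has a unique minimizer $(p_0,0)$, with $p_0>0$ continuous in $\rho$. Put $w_0=p_0\theta/\rho$.

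Let $F$ be the population version of (3), and let $\hat F$ be (3) itself. Compactness of the range $[1/B,B]$ of $\rho$ gives $c\le p_0\le C$, together with a constant $c_3>0$ such that
$$F(w_0+\Delta)-F(w_0)\le C\|\Delta\|_H^2+C\lambda\qquad\text{for all }\Delta,$$
$$F(w_0+\Delta)-F(w_0)\ge2c_3\|\Delta\|_H^2-C\lambda\qquad\text{if }\|\Delta\|_H\le1 .$$
Define
$$S=\sup_\Delta\Big\{\big|(\hat F-F)(w_0+\Delta)-(\hat F-F)(w_0)\big|-c_3\|\Delta\|_H^2\Big\}.$$

We use contraction with an offset [17]. For uniform signs $\epsilon_i$, 1-Lipschitz functions $\phi_i$, and arbitrary functions $h,f_i$, it states that
$$\mathbb E\sup_\Delta\Big[h(\Delta)+\sum_i\epsilon_i\phi_i(f_i(\Delta))\Big]\le\mathbb E\sup_\Delta\Big[h(\Delta)+\sum_i\epsilon_if_i(\Delta)\Big].$$
Applying symmetrization and this inequality to each sign of the absolute value gives
$$\mathbb ES\le2\,\mathbb E\sup_\Delta\Big\{\frac2{N'}\sum_i\epsilon_i\langle\Delta,z_i\rangle-c_3\|\Delta\|_H^2\Big\}=\frac{2\,\mathbb E\|z\|_{H^{-1}}^2}{c_3N'}\le\frac{Cd_\lambda}{N'} .$$

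Let $w'$ be the $H$-projection of $w_0$ on $U$, and put $e=\|w'-w_0\|_H=a_0\operatorname{dist}_H(\theta,U)$. If $e<1$, the segment from $w'$ to $w_U$ contains a point $w$ with $\|w-w_0\|_H=\min\{1,\|w_U-w_0\|_H\}$. By convexity, $\hat F(w)\le\hat F(w')$. Hence
$$c_3\min\{1,\|w_U-w_0\|_H^2\}\le Ce^2+C\lambda+2S .$$
This also holds if $e\ge1$. Taking expectations proves the second inequality of the lemma. The first follows from (2). ∎

## Appendix B

Write $Z=\mathbf 1\mu^T+G\Sigma^{1/2}$, where $G$ has independent standard normal entries.

**Proof of Lemma 2.3.** In dimension zero, $\alpha=\mathbf 1$ and the claims are immediate. Otherwise, let $s\ge0$ be the smallest number with $d_s\le\varepsilon L$, where $\varepsilon$ is chosen below. Then $s\le1/(\varepsilon L)$. Also, $s\le\lambda$ if $d_\lambda\le\varepsilon L$. We show that w.h.p.
$$\gamma(1+\|\hat w\|_\Sigma)\le C(\lambda+s)A,\qquad\|\alpha\|\le CA/\sqrt L. \tag{15}$$
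Since $\gamma\|\hat w\|\le\sqrt{\gamma A}$ by (5), this proves the lemma.

Put $\|w\|_s^2=\|w\|_\Sigma^2+s\|w\|^2$. For $\phi(t)=t$ and for $\phi(t)=(-t)_+$, consider
$$\sup_{\|w\|_s\le1}\Big|\sum_i\big(\phi(\langle w,z_i\rangle)-\mathbb E\phi(\langle w,z\rangle)\big)\Big| .$$
By symmetrization and contraction, its mean is at most $4\sqrt{L(d_s+\rho^2)}$. It is $\sqrt L$-Lipschitz in $G$. So it is at most $7\sqrt\varepsilon L$ w.h.p.

Because $|\langle\mu,w\rangle|\le B\|w\|_\Sigma$, we have $\mathbb E(-\langle w,z\rangle)_+\ge c\|w\|_\Sigma$. The average hinge loss of any $w$ is thus at least each of
$$c\|w\|_\Sigma-7\sqrt\varepsilon\|w\|_s\qquad\text{and}\qquad1-B\|w\|_\Sigma-7\sqrt\varepsilon\|w\|_s .$$
A convex combination gives, for a constant $c_4$ that does not depend on $\varepsilon$,
$$\frac1L\sum_i(1-u_i)_+\ge2c_4(1+\|\hat w\|_\Sigma)-7\sqrt\varepsilon\,\|\hat w\|_s .$$
Choose $\varepsilon$ by $14\sqrt\varepsilon=c_4$.

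Suppose first that $\sqrt s\|\hat w\|\le1+\|\hat w\|_\Sigma$. Then (5) gives $A\ge c_4L(1+\|\hat w\|_\Sigma)$. Both parts of (15) follow, using $\|\alpha\|^2\le A$.

In the other case, $s>0$, $d_s=\varepsilon L$, and
$$A\ge\gamma\|\hat w\|^2\ge\gamma(1+\|\hat w\|_\Sigma)^2/s .$$
This gives the first part of (15). It also gives $\|Z^T\alpha\|^2\le\gamma A\le sA^2$. Multiply $Z^T\alpha$ by $(\Sigma+s\,\mathrm{Id})^{-1/2}$ and remove the term containing $\mu$. We obtain
$$\|WG^T\alpha\|\le(1+B)A,\qquad W=\Sigma^{1/2}(\Sigma+s\,\mathrm{Id})^{-1/2}. \tag{16}$$
Here $\|W\|\le1$ and $\|W\|_F^2=\varepsilon L$.

For a compact set $\mathcal A$ of unit vectors and $\|W\|\le1$, Gordon's comparison inequality [18] gives
$$\mathbb E\min_{a\in\mathcal A}\|WG^Ta\|\ge\mathbb E\|W\xi\|-\mathbb E\max_{a\in\mathcal A}\langle\xi',a\rangle ,$$
where $\xi,\xi'$ are standard Gaussian vectors. Take $\mathcal A=\{a:\|a\|=1,\ \|a\|_1\le\delta\sqrt L\}$. The first term on the right is at least $\sqrt{\varepsilon L-1}$. For any $t>0$, the second is at most
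$$\sqrt L\Big(\delta t+\sqrt{\mathbb E(|\xi_1'|-t)_+^2}\Big).$$
With $t=\delta^{-1/2}$ and a small constant $\delta$, this is at most $\sqrt{\varepsilon L}/4$. The minimum is 1-Lipschitz in $G$, so it is at least $\sqrt{\varepsilon L}/4$ w.h.p.

If $\alpha/\|\alpha\|\notin\mathcal A$, then $A>\delta\sqrt L\|\alpha\|$. Otherwise (16) gives $\|\alpha\|\sqrt{\varepsilon L}/4\le(1+B)A$. Either way, (15) holds. ∎

## Appendix C

**Proof of Lemma 2.4.** Let $t_j=2\sqrt{\sigma_j}|\theta_j|/\rho\le2$ and $T_j=\max\{t_j,1/4\}$. We show that, for positive $t\in[t_j,T_j]$,
$$\mathbb P\big(\rho\sqrt{\sigma_j}\,|\hat w_j|>tr\big)\le Ce^{-cLt^2}. \tag{17}$$

Put $s=t\sqrt{\sigma_j}/\rho$ and $n=s\theta-e_j$. Then $\langle\Sigma n,w\rangle=s\langle\mu,w\rangle-\sigma_jw_j$, and
$$\tfrac12s\rho^2\le\langle n,\mu\rangle\le\tfrac32s\rho^2,\qquad(1-t)\sqrt{\sigma_j}\le\|n\|_\Sigma\le3\sqrt{\sigma_j}.$$
We claim that w.h.p.
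$$\gamma\langle n,w^\circ\rangle=\gamma s\langle\theta,w^\circ\rangle-\gamma w_j^\circ\le C\sqrt{\kappa_0}\,sA^\circ. \tag{18}$$
Lemma 2.3 bounds the first term. If $t>1/4$, then $t=t_j$, which forces $s\ge1/(32B)$. Lemma 2.3 then bounds the second term too.

If $t\le1/4$, we instead show that $w_j^\circ=s\langle\mu,w^\circ\rangle/\sigma_j\ge0$ w.h.p. Apply Lemma 2.2 inside $V$, with direction $\theta_V$. The new hyperplane is
$$\{w:\langle\mu,w\rangle=0,\ w_j=0\}.$$
Write $\theta_V=\theta-bn$. The bounds above and (6) give $0\le bs\le1/6$ and $\langle\theta_V,\mu\rangle=\|\theta_V\|_\Sigma^2\ge3\rho^2/4$. On the new hyperplane, $\langle\theta_V,w\rangle=(1-bs)\langle\theta,w\rangle$.

Let $A^{\circ\circ}$ be the sum of the dual variables for this second restriction. By Lemma 2.3, the test variable of Lemma 2.2 is w.h.p. at least
$$A^{\circ\circ}\big(3\rho^2/4-C\sqrt{\kappa_0}-C|\xi'|/\sqrt L\big),$$
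with $\xi'$ standard normal. This is positive w.h.p. Hence $\langle\mu,w^\circ\rangle\ge0$, which proves (18).

By (18) and Lemma 2.3, w.h.p.
$$\nu\ge A^\circ\sqrt{\sigma_j}\,\big(t\rho/4-C|\xi|/\sqrt L\big).$$
So $\sigma_j\hat w_j\le sr$ outside an event of probability $Ce^{-cLt^2}$. Reversing coordinate $j$ gives the same bound for $-\hat w_j$, and (17) follows.

Let $\rho Y_j$ be the least $t\in[t_j,T_j]$ with $\rho\sqrt{\sigma_j}|\hat w_j|\le t\max\{r,0\}$, or $T_j$ if there is none. Integrating (17) gives $\rho^2\mathbb EY_j^2\le t_j^2+C/L$. Taking $t=T_j$ in (17) gives the remaining claims. ∎

**Proof of Lemma 2.5.** Let $k=KL$, where the integer $K$ is a large constant chosen below. The constants in the numbered displays of this proof do not depend on $K$. Split $Z=(Z_1,Z_2)$ and $\hat w=(w_1,w_2)$ into the first $\min\{k,d\}$ coordinates and the rest.

By Lemma 2.4, a union bound and Markov's inequality, with probability at least $1-\delta-Ce^{-cL}$,
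$$r\ge0,\qquad\|w_1\|_\Sigma\le C\sqrt{K/\delta}\;r. \tag{19}$$
After its columns are scaled to unit variance, $Z_1$ is a standard Gaussian matrix plus a matrix of norm at most $B\sqrt L$. So w.h.p. the scaled matrix has norm at most $2\sqrt k$. If $d>k$, its $L$-th singular value is also at least $\sqrt k/2$ w.h.p.

Suppose $d>k$, and put
$$s=\sigma_{k+1},\qquad\tau=\sum_{j>k}\sigma_j,\qquad\tau'=\tau+ks .$$
Then w.h.p.
$$\|Z_2Z_2^T-\tau\,\mathrm{Id}\|\le C\big(\sqrt{L\tau s}+Ls\big)\le C\tau'/\sqrt K. \tag{20}$$
For the centered part, this is Bernstein's inequality on a $1/4$-net of the sphere in $\mathbb R^L$. The terms containing the mean have norm at most $CLs$ w.h.p., because $\sum_{j>k}\mu_j^2\le s\rho^2$ and $\sum_{j>k}\sigma_j\mu_j^2\le s^2\rho^2$.

For large $K$, it follows that $ZZ^T\succeq(\tau'/8)\,\mathrm{Id}$. The vector $Z^T(ZZ^T)^{-1}\mathbf 1$ has zero hinge loss and squared norm at most $8L/\tau'$. By (5),
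$$A\le8\gamma L/\tau',\qquad\|w_2\|_\Sigma^2\le sA/\gamma\le8/K. \tag{21}$$

If $d\le k$, set $\tau=0$ and omit the terms in $Z_2$. In both cases let $b=\tau/\gamma$ and
$$\eta=u-b\alpha=Z_1w_1+(Z_2Z_2^T-\tau\,\mathrm{Id})\alpha/\gamma .$$
By (19)–(21) and Lemma 2.3,
$$\|\eta\|\le C\sqrt L\,\big(Kr/\sqrt\delta+1/\sqrt K\big). \tag{22}$$

We next show that a small $\eta$ would make $\alpha$ nearly constant. Let $a=\min\{1,1/b\}$, with $a=1$ if $b=0$. We claim that
$$|\alpha_i-a|\le2a|\eta_i|. \tag{23}$$
If $b<1/2$ and $\alpha_i\ne1$, then $u_i\ge1$, so $\eta_i\ge1/2$ and (23) holds. Now let $b\ge1/2$. The margin $ba$ and the dual value $a$ satisfy the monotone relation in (4), so $(\alpha_i-a)(u_i-ba)\le0$. This gives $|\alpha_i-a|\le|\eta_i|/b\le2a|\eta_i|$.

W.h.p. we have $\langle\mathbf 1,Z\theta\rangle\ge3L\rho^2/4$ and $\|Z\theta\|\le C\sqrt L$. Suppose that $\|\eta\|\le c_5\sqrt L$, for a small constant $c_5$ that does not depend on $K$. Then (23) gives $A\le2aL$ and
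$$\langle\alpha,Z\theta\rangle\ge aL\rho^2/2\ge A\rho^2/4 .$$
But Lemma 2.3 gives $\langle\alpha,Z\theta\rangle=\gamma\langle\hat w,\theta\rangle\le C\sqrt{\kappa_0}\,A$. For small $\kappa_0$ this is a contradiction. So $\|\eta\|>c_5\sqrt L$.

Choose $K$ so that $C/\sqrt K\le c_5/2$ in (22). Then $r\ge c\sqrt\delta$. Finally, (19) and (21) give $\|\hat w\|_\Sigma\le Cr/\sqrt\delta+1$. These two bounds prove the lemma. ∎
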